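# The Price of Correction in Two-Layer Networks: Optimal Rules, Widths and Numbers of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *corrective mechanism* of Bresler and Nagaraj, random neurons arrive in groups. Each neuron receives its outer weight once, based on its own inner weights and on the error left by earlier groups. We ask how well any such scheme can do. For arbitrary features and group sizes, we find the optimal rule and its exact mean squared error through a recursion on quadratic forms. Analyzing the recursion gives matching upper and lower bounds:

1. The optimal memorization error decays like $(1-\rho+o(1))^N$ in the width $N$, for an explicit ratio $\rho\le 1/n$ determined by the $n$ points and the features.
2. With one neuron per group, the width needed to match an infinite network with ridge parameter $1/\tau$ is $(1+o(1))\log\det(I+\tau K)$, where $K$ is the kernel operator. This holds for every non-polynomial activation on the sphere, and for general features after a reweighting that does not depend on the target.
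3. With $R$ groups of ReLUs on the ball of $\mathbb R^d$, the optimal squared error on $H^s$, $s\le\frac{d+3}2$, is of order $N^{-\frac{2s}{d}(1-(3/(d+3))^R)}$, uniformly in $R$. Thus $\Theta(\log\log N)$ groups are necessary and sufficient to match least squares. The analogous result holds for smoothed ReLUs.
4. Every group gains a full factor $1/N$ if and only if the smoothing order of the activation drops by more than $d/4$ from each group to the next.

## 1 Introduction

There are two extreme ways to fit the outer layer of a network with random inner weights. In the sampling argument of Maurey and Barron [Bar93], each outer weight depends only on its own neuron, and the squared error is of order $1/N$. In least squares, each outer weight depends on all $N$ neurons.

Bresler and Nagaraj [BN20] proposed a scheme in between, which applies the sampling argument repeatedly, each time to the current error and with fresh neurons. They obtained memorization and representation theorems from particular rules of this kind. We determine the best rule, and with it how many neurons, how many groups and which activations the mechanism needs. To our knowledge, no lower bound specific to the mechanism was known.

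**Memorization.** The rule of [BN20] fits $n$ separated points to error $\epsilon$ with a width proportional to $n\log(1/\epsilon)$, up to logarithms and a power of the separation. A related iteration appears in [BELM20]. Least squares has no dependence on $\epsilon$ once the feature matrix has full rank; see [BRS26] for recent width bounds. We show that every corrective rule needs $(n-1)\log(1/(4\epsilon))$ neurons for mean squared error $\epsilon$. We also find the exact coefficient of $\log(1/\epsilon)$ for every data set and activation.

**Width.** Bach [Bac17] showed that order $d_{\rm eff}\log d_{\rm eff}$ suitably reweighted random features, fitted jointly, compete with the regularized infinite network. Here $d_{\rm eff}=\operatorname{tr}\tau K(I+\tau K)^{-1}$ is the effective dimension. Dependent sampling schemes are studied in [DKM20, EM23]. We show that the corresponding quantity for correction is $\log\det(I+\tau K)$, with leading constant one. For polynomially decaying eigenvalues this is $O(d_{\rm eff})$. The optimal rule is greedy in a norm that anticipates later neurons, whereas the incremental method of [HCS06] is greedy in the norm of the loss.

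**Number of Groups.** Repeated Monte Carlo estimation of a residual goes back to Halton [Hal62]. For recovering a function from samples, Wasilkowski and Woźniakowski [WW07] used it to reach optimal rates up to powers of $\log\log N$. Krieg [Kri19] removed that loss with stages of geometrically varying size, an idea we borrow. These works do not bound the number of stages from below.

We find the exact order of the error for each number $R$ of groups. The resulting $\log\log N$ threshold resembles the one for batched bandits [PRCS16]. Above it, the squared error on $H^s$ is $O(N^{-2s/d})$. For comparison, the bound of [LMX25] for jointly fitted i.i.d. ReLU features is $(N/\log N)^{-2s/d}$, and [FW26] has a similar logarithm for sigmoidal features. Our bound is in mean square for each target. In Sobolev sampling problems, random points are known to avoid the logarithm in some norms [KS24].

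**Smoothed Activations.** To reach squared error $N^{-R}$, [BN20] uses smoothed ReLUs whose order decreases from group to group. When sampling is independent of the target, the order falls by $\lceil (d+3)/2\rceil$ each time. We prove that such a decrease is unavoidable, and that the exact requirement is $\lfloor d/4\rfloor+1$. For large $d$ and $R$, this roughly halves the number of derivatives required of the target. Smoothing is not needed merely to beat $1/N$: two groups of plain ReLUs give $N^{-1-3/(d+3)}$.

### 1.1 Corrective Rules

Let $H$ be a separable real Hilbert space and $f\in H$ a target. A neuron with parameter $\theta$ computes $\phi_\theta\in H$. The parameter may include the choice of activation. Group $t\in\{1,\dots,R\}$ consists of $N_t\ge0$ parameters $\theta_{t,j}$ drawn from a fixed law $\mu_t$, and all draws are independent. The network is
$$\hat f=\sum_{t=1}^R\sum_{j=1}^{N_t}a_{t,j}\phi_{\theta_{t,j}}.$$

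A *corrective rule* for $f$ chooses each $a_{t,j}$ as an arbitrary measurable function of $\theta_{t,j}$ and of all parameters in groups $1,\dots,t-1$. We study
$$\mathcal E(f)=\inf_{\text{corrective rules}}\mathbb E\|f-\hat f\|^2 .$$
Independent auxiliary randomness does not help, since we may condition on it.

The definition covers the constructions of [BN20] that sample independently of the target. These are the one for memorization and the one in their Appendix D, which underlies their results on learning polynomials. Another of their constructions adapts $\mu_t$ to the current error, and our lower bounds make no claim about it.

**Overview of Proof Strategy.**

1. Working backwards from the last group, we show that the best attainable final error is a quadratic form in the current error.
2. For memorization, we look for a form that one step contracts uniformly. This leads to a variational problem from robust statistics.
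3. For rotation-invariant or reweighted features, the recursion is diagonal, and each neuron adds asymptotically one to a log-determinant.
4. On the ball, we trap the form between two Fourier multiplier norms. For the lower bound we shrink the ball slightly at each step, which removes neurons that barely cut it.

### 1.2 Preliminaries and Notation

We identify a bounded positive semidefinite operator $P$ with the *form* $P[f]=\langle f,Pf\rangle$. We write $B_r$ for the ball of radius $r$ in $\mathbb R^d$, $B=B_1$, and $[\xi]=\max(1,|\xi|)$. The Fourier transform is unitary, and $\|h\|_{H^s}^2=\int|\hat h|^2[\xi]^{2s}d\xi$. The norm of $H^s(B)$ is the least norm of an extension. Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### 1.3 Organization

Section 2 derives the optimal rule, and Section 3 applies it to memorization. Section 4 states the representation results, which are proved in Appendices A through D.

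## 2 The Optimal Corrective Rule

Given a form $P$ and $\theta\sim\mu$, let $e_\theta=P^{1/2}\phi_\theta/\|P^{1/2}\phi_\theta\|$, with $0/0=0$. For $m\ge1$ set
$$M_P=\mathbb E\,e_\theta\otimes e_\theta,\qquad \Phi_m(P)=P^{1/2}(I-M_P)\big(I+(m-1)M_P\big)^{-1}P^{1/2},$$
and let $\Phi_0(P)=P$.

**Theorem 1.** *For i.i.d. $\theta_1,\dots,\theta_m\sim\mu$ and every $f\in H$,*
$$\min_{c_1,\dots,c_m}\mathbb E\,P\Big[f-\sum_{j}c_j(\theta_j)\phi_{\theta_j}\Big]=\Phi_m(P)[f].\tag{1}$$
*The minimum is attained by*
$$c_j(\theta)=\frac{\langle e_\theta,(I+(m-1)M_P)^{-1}P^{1/2}f\rangle}{\|P^{1/2}\phi_\theta\|}.$$
*Let $P_{R+1}=I$ and $P_t=\Phi_{N_t}(P_{t+1})$, using the law $\mu_t$ at step $t$. Then $\mathcal E(f)=P_1[f]$.*

**Proof.** Put $z=P^{1/2}f$ and $M=M_P$. We must minimize $\mathbb E\|z-\sum_jX_j\|^2$ over $X_j=b_j(\theta_j)e_{\theta_j}$. If this is finite, each $X_j$ is square integrable by independence and Fubini's theorem. So this is a projection problem.

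Take $b_j(\theta)=\langle e_\theta,w\rangle$ with $w=(I+(m-1)M)^{-1}z$. Then
$$\mathbb E\Big[\Big\langle z-\sum_iX_i,\,e_{\theta_j}\Big\rangle\,\Big|\,\theta_j\Big]=\langle z-(m-1)Mw-w,\,e_{\theta_j}\rangle=0 .$$
The error is therefore orthogonal to all admissible sums, so this choice is optimal. Its value is $\|z\|^2-m\langle Mw,z\rangle$, which gives (1).

Let $f_t$ be the error after group $t$, with $f_0=f$. Conditioning on earlier groups and using (1), every rule satisfies $\mathbb E P_{t+1}[f_t]\ge\mathbb EP_t[f_{t-1}]$. Equality holds for all $t$ if each group applies the minimizer to the current error. ∎

By (1), each $\Phi_m$ is monotone and positively homogeneous. For $m=1$ the optimal weight is $\langle\phi_\theta,Pf\rangle/P[\phi_\theta]$. Splitting a group only enlarges the class of rules, so groups of size one are the most powerful.

## 3 Memorization

Fix points $x_1,\dots,x_n$ and an activation $\sigma$. Here $H=\mathbb R^n$ and $\phi=(\sigma(\langle\omega,x_i\rangle-T))_{i\le n}$, and all neurons have the same arbitrary law. Define
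$$\rho=\inf_{V\ne\{0\}}\frac{\mathbb P(\phi\not\perp V)}{\dim V},$$
where $V$ ranges over subspaces of $\mathbb R^n$. Taking $V=\mathbb R^n$ gives $\rho\le1/n$.

**Theorem 2.** *For $N$ groups of size one,*
$$(1-\rho)^N\le\max_{\|y\|=1}\mathcal E(y)\le(1-\rho+o(1))^N\qquad(N\to\infty).$$
*The lower bound holds for every $N$ and every division into groups.*

The average of a form $P$ over $\{0,1\}^n$ is at least $\|P\|/4$. So reaching $\mathcal E(y)\le\epsilon$ for all binary labels requires $N\ge(n-1)\log(1/(4\epsilon))$.

The value $\rho=1/n$ is attained for any distinct points when $\sigma$ is analytic and non-polynomial and $(\omega,T)$ has a density. Indeed, for $v\neq0$ the analytic function $\langle v,\phi\rangle$ of $(\omega,T)$ is not identically zero, by universal approximation [LLPS93]. It is therefore nonzero almost surely.

We prove the theorem in three steps. Write $\Phi=\Phi_1$, so that the maximum in question is $\|\Phi^N(I)\|$.

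**Step 1: A variational problem.** The upper bound is trivial if $\rho=0$, so let $0<\rho'<\rho$. On $\{Q\succeq I\}$ consider
$$F(Q)=\mathbb E\log\frac{Q[\phi]}{\|\phi\|^2}-\rho'\log\det Q,$$
where the integrand is zero if $\phi=0$. This is a constrained form of the functional behind Tyler's estimator and radial isotropic position [Tyl87, For02].

We claim that $F$ attains its minimum. Suppose $L_j=\log\|Q_j\|\to\infty$. Along a subsequence, the ordered eigenvectors of $Q_j$ converge to a basis $v_1,\dots,v_n$, and the log-eigenvalues divided by $L_j$ converge to $1=b_1\ge\dots\ge b_n\ge0$. Put $b_{n+1}=0$ and $V_i=\operatorname{span}(v_1,\dots,v_i)$.

If $\langle\phi,v_i\rangle\ne0$, the integrand divided by $L_j$ has lower limit at least $b_i$. The integrand is nonnegative, so Fatou's lemma gives
$$\liminf_j\frac{F(Q_j)}{L_j}\ge\sum_i(b_i-b_{i+1})\big(\mathbb P(\phi\not\perp V_i)-\rho'i\big)\ge\rho-\rho'>0 .$$
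Thus $F$ is coercive. It is also continuous, which proves the claim.

**Step 2: Upper bound.** At a minimizer $Q$, the derivative of $F$ in each direction $v\otimes v$ is nonnegative:
$$\mathbb E\frac{\langle v,\phi\rangle^2}{Q[\phi]}\ge\rho'\,Q^{-1}[v].$$
This says that $M_Q\succeq\rho'I$, or $\Phi(Q)\preceq(1-\rho')Q$. Hence $\Phi^N(I)\preceq(1-\rho')^NQ$. Since $\rho'<\rho$ was arbitrary, the upper bound follows.

**Step 3: Lower bound.** Fix $V$ and put $q=\mathbb P(\phi\not\perp V)$. Projecting the features onto $V$ can only decrease the error for labels in $V$, so assume $H=V$. Then $\operatorname{tr}M_Q=q$ for every $Q\succ0$.

For $\eta>0$ define $P^{(0)}=I$ and $P^{(j+1)}=\Phi(P^{(j)})+\eta I$. Put $\alpha=\|P^{(N)}\|^{1/N}$ and $A_j=\alpha^{-j}P^{(j)}$ for $0\le j<N$. Then $\Phi(A_j)\preceq\alpha A_{j+1}$, with indices modulo $N$. Let $Q=(\sum_jA_j^{-1})^{-1}$, so that
$$Q[y]=\min_{y_0+\dots+y_{N-1}=y}\sum_jA_j[y_j].$$
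For any decomposition of $y$, we can correct each $y_j$ by its own multiple of $\phi$. This gives
$$\Phi(Q)[y]=\mathbb E\min_aQ[y-a\phi]\le\sum_j\Phi(A_j)[y_j]\le\alpha\sum_jA_{j+1}[y_j].$$
Minimizing over decompositions yields $\Phi(Q)\preceq\alpha Q$, that is, $I-M_Q\preceq\alpha I$. Taking traces, $\alpha\ge1-q/\dim V$.

Finally let $\eta\downarrow0$. An infimum commutes with decreasing limits, so dominated convergence and induction give $P^{(N)}\downarrow\Phi^N(I)$. Taking the supremum over $V$ completes the proof. ∎

## 4 Representation

### 4.1 Width

Suppose $K=\mathbb E_\mu\,\phi_\theta\otimes\phi_\theta$ has finite trace and infinite rank. The regularized error of the infinite network is
$$(I+\tau K)^{-1}[f]=\min_c\Big\{\|f-\mathbb E\,c(\theta)\phi_\theta\|^2+\tfrac1\tau\mathbb E\,c^2\Big\}.$$
Let $G(\tau)=\log\det(I+\tau K)$, and define
$$Q_0=I,\qquad Q_{m+1}=Q_m-\frac{Q_mKQ_m}{\operatorname{tr}KQ_m}.$$
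We use $N$ groups of size one. The neuron that is followed by $m$ others is drawn from $\mu$ reweighted by $Q_m[\phi_\theta]/\operatorname{tr}KQ_m$.

Suppose that $\phi_\omega(x)=\sigma(\langle\omega,x\rangle)$, with $\omega$ and $x$ uniform on a sphere. Then each $Q_m$ commutes with rotations and the reweighting is trivial, so the neurons are simply i.i.d. In dimension at least two, $K$ has infinite rank whenever the square-integrable activation $\sigma$ is not a polynomial on $[-1,1]$.

**Theorem 3.** *There are numbers $\tau_N\le\tau_N'$ such that for every $f$,*
$$(I+\tau'_NK)^{-1}[f]\le\mathcal E(f)\le(I+\tau_NK)^{-1}[f].$$
*They satisfy $G(\tau_N)\ge N\log2$ for all $N$. Moreover $\tau_N'/\tau_N$, $G(\tau_N)/N$ and $G(\tau_N')/N$ all tend to $1$.*

In particular, $\lceil\log_2\det(I+\tau K)\rceil$ independent neurons always suffice for error $(I+\tau K)^{-1}[f]$.

For comparison, suppose that projection $\Pi$ onto some random $N$-dimensional space meets this bound for all $f$. Then $N=\operatorname{tr}\mathbb E\Pi\ge d_{\rm eff}=\tau G'(\tau)$. For finite dictionaries, determinantal sampling meets the bound with expected size $d_{\rm eff}$ [DKM20]. If the eigenvalues of $K$ are asymptotic to $ci^{-p}$, then $G(\tau)/d_{\rm eff}\to p$, so correction costs a factor $p$ over this benchmark.

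### 4.2 Number of Groups and Choice of Activations

Now let $H=L^2(B)$ and $\phi_\theta(x)=\sigma_k(\langle\omega,x\rangle-T)$. Here $\sigma_0$ is the ReLU and $\sigma_k$ is the smoothed ReLU of order $k$ from [BN20], recalled in Appendix A. The direction $\omega$ is uniform on $\mathbb S^{d-1}$. The bias $T$ is independent of $\omega$, with a bounded density that is bounded below on $[-2,2]$. Both bias laws in [BN20] qualify. Put
$$\beta_k=4k+3,\qquad s_k=\frac{d+\beta_k}2,\qquad\gamma_k=\frac{\beta_k}{d+\beta_k}.$$

**Theorem 4.** *Let all groups use $\sigma_k$, and let $0<s\le s_k$. With constants independent of $N,R\ge1$,*
$$\min_{N_1+\dots+N_R\le N}\ \sup_{\|f\|_{H^s(B)}\le1}\mathcal E(f)\ \asymp\ N^{-\frac{2s}d(1-\gamma_k^R)}.$$
*The corresponding quantity for least squares is of order $N^{-2s/d}$. Correction matches it up to a constant if and only if*
$$R\ge\frac{\log\log N}{\log(1+d/\beta_k)}-O(1).$$
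*Moreover, for every non-affine $f$ there is $c_f>0$ such that $\mathcal E(f)\ge c_fN^{-\frac{2s_k}d(1-\gamma_k^R)}$ whenever $\sum_tN_t\le N$ and $N^{\gamma_k^R}\ge2$.*

The last assertion shows that smoothness of the target beyond $s_k$ does not help. We next allow the activation to vary.

**Theorem 5.** *Fix $R$ and let group $t$ use $\sigma_{k_t}$. Let $N\ge\max(2,R)$ and $\sum_tN_t\le N$. Consider the condition*
$$k_t-k_{t+1}>d/4\quad\text{for all }t<R.\tag{2}$$

1. *If (2) holds, $N_t=\lfloor N/R\rfloor$ and $f\in H^{s_{k_1}}(B)$, then some corrective rule satisfies*
$$\sup_{x\in B}\mathbb E|f(x)-\hat f(x)|^2\le C\|f\|^2_{H^{s_{k_1}}(B)}N^{-R}.$$
2. *Every non-affine $f$ has $\mathcal E(f)\ge c_fN^{-R}$. If (2) fails, then $\mathcal E(f)\ge c_fN^{-R}\log N$.*
3. *For every $s>0$,*
$$\sup_{\|f\|_{H^s(B)}\le1}\mathcal E(f)\ge cN^{-\frac{2s}d(1-\gamma_{k_1}\cdots\gamma_{k_R})}.$$

Item 1 bounds the error under every probability measure on $B$. Item 3 shows that no fixed finite sequence of these activations attains the rate $N^{-2s/d}$.

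Both theorems follow from a scalar version of the recursion in Theorem 1. Fix $\bar k\ge\max_tk_t$. A *profile* is a function
$$W(\xi)=1+\sum_{k\le\bar k}\tau_k[\xi]^{-d-\beta_k},\qquad\tau_k\ge0,$$
of a scalar or vector $\xi$. It represents the factor by which the remaining groups can reduce the squared error at frequency $\xi$. Let
$$\ell_k(W)=\int_1^\infty\frac{\xi^{-\beta_k-1}}{W(\xi)}\,d\xi .$$
Given $m_1,\dots,m_R\ge0$, define
$$W_{R+1}=1,\qquad W_t=W_{t+1}+\frac{m_t}{\ell_{k_t}(W_{t+1})}[\xi]^{-d-\beta_{k_t}}.\tag{3}$$

Let $\mathcal U_r$ be the space of $L^2$ functions supported in $B_r$ and orthogonal to affine functions. Define two forms on $L^2(B)$:
$$\overline Q_W[f]=\inf_{F|_B=f}\int\frac{|\hat F|^2}{W},\qquad\underline Q_{W,r}[f]=\sup_{0\ne u\in\mathcal U_r}\frac{\langle f,u\rangle^2}{\int|\hat u|^2W}.$$
The first is a squared quotient Hilbert norm, and the second is a squared dual Hilbert norm.

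**Theorem 6.** *Let $1/2<r<1$. There is $A\ge1$, depending only on $d,\bar k,r$ and the law of $T$, such that for all $R$, all group sizes and all $f$,*
$$\underline Q_{W_1^+,r}[f]\le\mathcal E(f)\le\overline Q_{W_1^-}[f].$$
*Here $W_t^+$ is given by (3) with $m_t=A^tN_t$, and $W_t^-$ by (3) with $m_t=N_t/A$.*

## Appendix A. Smoothed ReLUs and Profiles

For $k\ge1$, we have $\sigma_k=\mathrm{ReLU}*\lambda_k$. The filter $\lambda_k$ is the probability density proportional to $\cos(\pi t/16)$ times the uniform B-spline of degree $2k-1$ on $[-\frac12,\frac12]$. This is the filter of [BN20] with their suggested parameters. Set $\lambda_0=\delta_0$. We use three properties.

- **(S1)** $\sigma_k$ equals the ReLU outside $(-\frac12,\frac12)$, and $\sigma_k^{(2k+2)}$ is a finite measure.
- **(S2)** $\hat\lambda_k(\xi)\asymp[\xi]^{-2k}$.
- **(S3)** Let $t_0=\pm\frac12$ if $k\ge1$, and $t_0=0$ if $k=0$. As $y\to0$, $\sigma_k(t_0+y)$ equals a polynomial of degree at most $2k+1$ plus $c_k|y|^{2k+1}+O(|y|^{2k+2})$, where $c_k>0$.

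Property (S2) is the two-sided filter bound in [BN20, Appendix C]. The other two follow from the definition, since the spline vanishes to order exactly $2k-1$ at its endpoints.

Put $D=d+\beta_{\bar k}$. Every profile is nonincreasing in $|\xi|$ and satisfies
$$W(\zeta)\le W(\xi)\max\{1,[\xi]/[\zeta]\}^D.\tag{4}$$

The next three lemmas are proved in Appendix C, with constants independent of $W$. The first adapts the Sobolev description of ReLU$^k$ features [LMX25, HT26] to $\sigma_k$.

**Lemma 7.**

1. *There is a linear map $h\mapsto c$ on $H^{s_k}(\mathbb R^d)$ such that $c(\omega,T)=0$ for $|T|>2$, $\mathbb E\,c\,\phi_\theta=h$ on $B$, and $\mathbb Ec^2\le C\|h\|^2_{H^{s_k}}$.*
2. *For $u\in\mathcal U_1$, we have $\mathbb E\langle u,\phi_\theta\rangle^2\le C\int|\hat u|^2[\xi]^{-d-\beta_k}$.*

The second says that $\ell_k(W)$ measures the part of one neuron that later groups cannot cancel.

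**Lemma 8.**

1. *If $|T|\le2$, then $\overline Q_W[\phi_\theta]\le C\ell_k(W)$. Also $\|\phi_\theta\|_{H^s(B)}\le C_s$ for $0\le2s<\beta_k$.*
2. *If $\frac12<r'<r\le1$ and $\phi_\theta$ is not affine on $B_{r'}$, then $\underline Q_{W,r}[\phi_\theta]\ge c(r-r')^D\ell_k(W)$.*

**Lemma 9.** *For $s>0$ let $\Delta_s(W)=\sup_{L\ge1}L^{-2s}/W(L)$. Then*
$$\overline Q_W[f]\le\Delta_s(W)\|f\|_{H^s(B)}^2,\qquad\sup_{\|f\|_{H^s(B)}\le1}\underline Q_{W,3/4}[f]\ge c\,\Delta_s(W).$$
*If $f$ is not affine, there are $r\in(\frac12,1)$ and $c_f>0$ such that $\underline Q_{W,r}[f]\ge c_f/W(1)$ for all $W$.*

## Appendix B. Proof of Theorem 6

Consider one group of $m\ge1$ neurons with activation $\sigma_k$. For a profile $W$ and $a>0$, write $\ell=\ell_k(W)$ and
$$W^{(a)}=W+\frac{am}{\ell}[\xi]^{-d-\beta_k}.$$

**Step 1: One group, from above.** Let $F$ extend $f$, let $h\in H^{s_k}$, and take $c$ from Lemma 7. Use the weights $c(\theta_j)/m$. Splitting the error into bias and variance and applying Lemma 8 gives
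$$\Phi_m(\overline Q_W)[f]\le\overline Q_W[f-h]+\frac1m\mathbb E\,c^2\,\overline Q_W[\phi_\theta]\le\int\frac{|\hat F-\hat h|^2}{W}+\frac{C\ell}m\int|\hat h|^2[\xi]^{d+\beta_k}.$$
We minimize over $\hat h$ at each frequency, using $\min_z\{|x-z|^2/a+|z|^2/b\}=|x|^2/(a+b)$. The minimizer is a real function in $H^{s_k}$. Taking the infimum over $F$, we get
$$\Phi_m(\overline Q_W)\preceq\overline Q_{W^{(1/C)}}.\tag{5}$$

**Step 2: One group, from below.** Let $\frac12<r'<r\le1$ and $\eta=r-r'$, and write $Q=\underline Q_{W,r}$. We regard functions as elements of the dual of $\mathcal U_r$, a Hilbert space with squared norm $Q$.

Take any $X_j=c_j(\theta_j)\phi_{\theta_j}$ of finite cost. The cost $\mathbb EQ[f-\sum_jX_j]$ equals $b+v$, where
$$b=Q\Big[f-\sum_j\mathbb EX_j\Big],\qquad v=\sum_j\big(\mathbb EQ[X_j]-Q[\mathbb EX_j]\big).$$
With probability $p_0=\mathbb P(T\ge\frac32)>0$, a neuron vanishes on $B$. By Cauchy–Schwarz, $Q[\mathbb EX_j]\le(1-p_0)\mathbb EQ[X_j]$.

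Define $g(\theta)=\sum_jc_j(\theta)$ if $\phi_\theta$ is not affine on $B_{r'}$, and $g(\theta)=0$ otherwise. Lemma 8 and the inequality $(\sum_jc_j)^2\le m\sum_jc_j^2$ give
$$v\ge c\,\eta^D\ell\,\mathbb Eg^2/m .$$

Now let $u\in\mathcal U_{r'}$. It annihilates every neuron that is affine on $B_{r'}$, so
$$\langle f,u\rangle=\Big\langle f-\sum_j\mathbb EX_j,u\Big\rangle+\mathbb E\,g(\theta)\langle\phi_\theta,u\rangle .$$
By Lemma 7,
$$|\langle f,u\rangle|\le\sqrt b\,\Big(\int|\hat u|^2W\Big)^{1/2}+\sqrt v\,\Big(\frac{Cm}{\eta^D\ell}\int|\hat u|^2[\xi]^{-d-\beta_k}\Big)^{1/2}.$$
Another application of Cauchy–Schwarz gives $\langle f,u\rangle^2\le(b+v)\int|\hat u|^2W^{(C\eta^{-D})}$. Hence
$$\Phi_m(\underline Q_{W,r})\succeq\underline Q_{W^{(C\eta^{-D})},\,r'}.\tag{6}$$

**Step 3: Iteration.** With $r$ as in the theorem, put $r_t=1-(1-r)2^{1-t}$. Then $r_1=r$ and $r_{t+1}-r_t=(1-r)2^{-t}$. Choose $A$ at least the constant in (5), and such that $C(r_{t+1}-r_t)^{-D}\le A^t$ for all $t\geq1$.

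We start from $\underline Q_{1,r_{R+1}}\preceq I=\overline Q_1$. Both forms decrease when the profile increases. So (5), (6) and the monotonicity of $\Phi_m$ give, by backward induction,
$$\underline Q_{W_t^+,r_t}\preceq P_t\preceq\overline Q_{W_t^-}.$$
Empty groups preserve these inequalities, because shrinking the radius decreases $\underline Q$. Theorem 1 completes the proof. ∎

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 7

**1.** By density we may assume that $h$ is a Schwartz function. Fourier inversion in polar coordinates gives $h(x)=\mathbb E_\omega h_\omega(\langle\omega,x\rangle)$, where $\hat h_\omega(\xi)=C_d|\xi|^{d-1}\hat h(\xi\omega)$. Define $g_\omega$ by $g_\omega*\lambda_k=h_\omega''$. By (S2),
$$\mathbb E_\omega\big(\|g_\omega\|_2^2+\|h_\omega\|_2^2\big)\le C\int_{\mathbb R^d}|\hat h|^2|\xi|^{d-1}[\xi]^{4k+4}\le C\|h\|_{H^{s_k}}^2 .$$

The function
$$h_\omega(t)-\int_{-3/2}^{3/2}g_\omega(T)\sigma_k(t-T)\,dT$$
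has zero second derivative on $(-1,1)$. It is therefore affine there, with coefficients $O(\|g_\omega\|_2+\|h_\omega\|_2)$.

For $|t|\le1$ and $T\le-\frac32$ we have $\sigma_k(t-T)=t-T$. So this affine function equals $\int_{-2}^{-3/2}(a+a'T)\sigma_k(t-T)\,dT$ for unique $a,a'$, which obey the same bound. Combining the two coefficient functions and dividing by the density of $T$ gives $c$.

**2.** The function $v_\omega(T)=\langle u,\phi_{\omega,T}\rangle$ vanishes for $|T|\ge\frac32$. Its second derivative is $\lambda_k$ convolved with the marginal of $u$ in direction $\omega$. By Plancherel's theorem and (S2),
$$\mathbb E\langle u,\phi_\theta\rangle^2\le C\,\mathbb E_\omega\int_{\mathbb R}|\hat u(\xi\omega)|^2\,\xi^{-4}[\xi]^{-4k}\,d\xi .$$
On $|\xi|\ge1$, polar coordinates give the required bound.

For $|\xi|\le1$, let $\chi$ be a smooth cutoff equal to $1$ on $B$. Then $\hat u(\xi\omega)$ is a constant times the integral of $u$ against $\chi(x)(e^{-i\xi\langle\omega,x\rangle}-1+i\xi\langle\omega,x\rangle)$. This function has $H^{s_k}$ norm $O(\xi^2)$. Hence $|\hat u(\xi\omega)|\le C\xi^2\|u\|_{H^{-s_k}}$, which handles the remaining range. ∎

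### C.2 Proof of Lemma 8

Rotate so that $\omega=e_1$, and write $x=(x_1,x')$. If $d=1$, omit the factors involving $x'$.

**1.** Extend $\phi_\theta$ by $F(x)=\sigma_k(x_1-T)\chi_1(x_1)\chi_2(x')$, where $\chi_1,\chi_2$ are fixed smooth cutoffs. By (S1),
$$|\hat F(\xi)|^2\le C[\xi_1]^{-\beta_k-1}|\hat\chi_2(\xi')|^2 .$$
Since $[\xi]\le2[\xi_1][\xi']$, this gives the Sobolev bound. By (4) we also have $1/W(\xi)\le C[\xi']^D/W(\xi_1)$, so
$$\overline Q_W[\phi_\theta]\le C\big(1/W(1)+\ell_k(W)\big).$$
To finish, note that monotonicity of $W$ implies
$$\ell_k(W)\ge\frac1{\beta_kW(1)}.\tag{7}$$

**2.** Write $\beta=\beta_k$ and $\eta=r-r'$. There is a $t_0$ as in (S3) for which $t_1=T+t_0$ lies in $(-r',r')$. This is clear for $k=0$. For $k\ge1$, the interval $(T-\frac12,T+\frac12)$ meets $(-r',r')$ and is too short to contain it.

Fix $\psi\in C_c^\infty(-1,1)$ whose moments of orders $0,\dots,D$ vanish and for which $\int\psi(y)|y|^{2k+1}dy=1$. Such a function exists because $|y|^{2k+1}$ is not a polynomial. By (S3), there is a power of two $L_0$, with $2/\eta\le L_0\le C/\eta$, such that
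$$\int\psi(Ly)\,\sigma_k(t_0+y)\,dy\ge cL^{-(\beta+1)/2}\qquad(L\ge L_0).$$

Let $L$ range over a finite set of powers of two that are at least $L_0$. Define
$$b_L=\frac{L^{(1-\beta)/2}}{W(L)},\qquad v(y)=\sum_Lb_L\psi(Ly),\qquad\Sigma=\sum_L\frac{L^{-\beta}}{W(L)}.$$
The function $u(x)=v(x_1-t_1)\mathbf 1\{|x'|\le\eta/2\}$ belongs to $\mathcal U_r$, and $\langle u,\phi_\theta\rangle\ge c\eta^{d-1}\Sigma$.

We have $|\hat\psi(\xi)|\le C\min(|\xi|^{D+1},|\xi|^{-2})$. Thus $\sum_L|\hat\psi(\xi/L)|\le C$, and (4) gives $\int|\hat\psi(\xi/L)|W(\xi)\,d\xi\le CLW(L)$. By Cauchy–Schwarz,
$$\int|\hat v|^2W\le C\sum_L\frac{b_L^2}{L^2}\int|\hat\psi(\xi/L)|W(\xi)\,d\xi\le C\Sigma .$$
Since $W(\xi)\le W(\xi_1)$, Plancherel's theorem in $x'$ yields $\int|\hat u|^2W\le C\eta^{d-1}\Sigma$. Therefore $\underline Q_{W,r}[\phi_\theta]\ge c\eta^{d-1}\Sigma$.

As the finite set exhausts the powers of two from $L_0$ on, $\Sigma$ tends to
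$$L_0^{-\beta}\sum_{j\ge0}\frac{2^{-j\beta}}{W(2^jL_0)}\ge L_0^{-\beta}\sum_{j\ge0}\frac{2^{-j\beta}}{W(2^{j+1})}\ge L_0^{-\beta}\ell_k(W).$$
Since $d-1+\beta\le D$, the claim follows. ∎

### C.3 Proof of Lemma 9

The first inequality holds because $1/W(\xi)\le\Delta_s(W)[\xi]^{2s}$.

For the second, fix a nonzero $\Psi\in C_c^\infty(B_{1/2})$ whose moments vanish through order $D$, and let $u(x)=\Psi(Lx)$ with $L\ge1$. By (4), $\int|\hat u|^2W\le CW(L)\|u\|_2^2$. Testing $u$ against itself gives $\underline Q_{W,3/4}[u]\ge c\|u\|_2^2/W(L)$. On the other hand $\|u\|_{H^s}^2\le CL^{2s}\|u\|_2^2$. Now take the supremum over $L$.

Finally, a non-affine $f$ is non-affine on some $B_r$ with $\frac12<r<1$. Its projection $u$ onto $\mathcal U_r$ is then nonzero. Since $W\le W(1)$, testing against $u$ gives $\underline Q_{W,r}[f]\ge\|u\|_2^2/W(1)$. ∎

## Appendix D. Proofs of Main Theorems

### D.1 Proof of Theorem 3

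Under the reweighted law, $M_{Q_m}=Q_m^{1/2}KQ_m^{1/2}/S_m$, where $S_m=\operatorname{tr}KQ_m$. Hence $\Phi_1(Q_m)=Q_{m+1}$, and Theorem 1 gives $\mathcal E(f)=Q_N[f]$.

Each $Q_m$ is diagonal in an eigenbasis of $K$ and is the identity on $\ker K$. Let $\kappa_1\ge\kappa_2\ge\dots>0$ be the nonzero eigenvalues of $K$, and let $x_{m,i}$ be the corresponding eigenvalues of $KQ_m$. Then $S_m=\sum_ix_{m,i}$ and
$$x_{m+1,i}=x_{m,i}\Big(1-\frac{x_{m,i}}{S_m}\Big),\qquad\text{that is,}\qquad\frac1{x_{m+1,i}}=\frac1{x_{m,i}}+\frac1{S_m-x_{m,i}}.$$
The same map appears in the error bound for randomly pivoted Cholesky [CETW25].

The $x_{m,i}$ stay positive because the rank is infinite. They stay ordered because, for $i\ne j$, one step multiplies $x_{m,i}-x_{m,j}$ by $1-(x_{m,i}+x_{m,j})/S_m\ge0$. Define
$$\tau_m=\sum_{j<m}\frac1{S_j},\qquad\tau'_m=\sum_{j<m}\frac1{S_j-x_{j,1}}.$$
Then
$$\kappa_i^{-1}+\tau_m\le x_{m,i}^{-1}\le\kappa_i^{-1}+\tau_m',\tag{8}$$
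with equality on the right for $i=1$. This is the claimed two-sided bound on $Q_N$.

Since $S_m\le\operatorname{tr}K$, we have $\tau_m\to\infty$. By (8), $x_{m,i}/x_{m,1}\to1$ for each $i$. Infinite rank then implies $\delta_m:=x_{m,1}/S_m\to0$, and consequently $\tau'_m/\tau_m\to1$.

Next,
$$G(\tau_{m+1})-G(\tau_m)=\sum_i\log(1+q_i),\qquad q_i=\frac1{S_m(\kappa_i^{-1}+\tau_m)}.$$
The numbers $\pi_i=x_{m,i}/S_m$ sum to one, and (8) gives $q_i\ge\pi_i$. So the increment is at least $\log(1+\sum_i\pi_i)=\log2$. It is also at least $\sum_i(\pi_i-\pi_i^2/2)\ge1-\delta_m/2$.

For $m\ge1$, (8) also gives $q_i\le(\tau'_m/\tau_m)\pi_i$, so the increment is at most $\tau_m'/\tau_m$. The increments therefore tend to one, and $G(\tau_N)/N\to1$. Finally, concavity gives $G(\tau_N)\le G(\tau_N')\le(\tau_N'/\tau_N)G(\tau_N)$. ∎

### D.2 Proof of Theorem 4

Write $\gamma=\gamma_k$ and $p=1/(1-\gamma)=2s_k/d$. The profiles in (3) have the form $W=1+(z-1)[\xi]^{-2s_k}$, where $z=W(1)$. Rescaling $\xi$ by $z^{1/(2s_k)}$ shows that
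$$\ell_k(W)\asymp z^{-\gamma},\qquad\Delta_s(W)\asymp z^{-s/s_k}\quad(0<s\le s_k).$$
Thus $z_t=W_t(1)$ satisfies $z_{R+1}=1$ and $z_t-z_{t+1}\asymp m_tz_{t+1}^\gamma$.

**Upper bound.** Take $N_t=\lfloor(1-\gamma)\gamma^{t-1}N\rfloor$. Since $z_{t+1}\ge z_{t+1}^\gamma$, the profiles $W_t^-$ satisfy
$$z_t\ge c(N_t+1)z_{t+1}^\gamma\ge c\,\gamma^tNz_{t+1}^\gamma .$$
Therefore
$$\log z_1\ge\sum_{t=1}^R\gamma^{t-1}(\log N+\log c+t\log\gamma)\ge p(1-\gamma^R)\log N-C,$$
with $C$ independent of $R$. Theorem 6 and Lemma 9 give the upper bound.

**Lower bound when $N^{\gamma^R}\ge2$.** After enlarging $A$, the profiles $W_t^+$ satisfy $z_t\le z_{t+1}+A^tNz_{t+1}^\gamma$ for every choice of group sizes. Put $Z_t=N^{p(1-\gamma^{R-t+1})}$. Then
$$Z_t=NZ_{t+1}^\gamma,\qquad Z_{t+1}/Z_t=N^{-\gamma^{R-t}}\le2^{-\gamma^{-t}}.$$
So $v_t=z_t/Z_t$ satisfies $v_{R+1}=1$ and
$$v_t\le2^{-\gamma^{-t}}v_{t+1}+A^tv_{t+1}^\gamma .$$

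Let $\Lambda=(2A)^p$. If $v_{t+1}\le\Lambda^{t+1}$, then
$$v_t\le\Lambda^t\big(2^{-\gamma^{-t}}\Lambda+2^{-t}\Lambda^\gamma\big).$$
The bracket is at most one for $t\ge t_*$, where $t_*$ depends only on $A$ and $\gamma$. By backward induction, $v_t\le\Lambda^t$ for $t_*\le t\le R+1$. At most $t_*$ further steps give $v_1\le C$.

Hence $z_1\le CN^{p(1-\gamma^R)}$. Theorem 6 and Lemma 9 now give the lower bound over the Sobolev ball, and also the bound for each non-affine $f$.

**The remaining case and least squares.** Choose $2N$ rescaled bumps $g_i$ with disjoint supports in $B$, such that $\|g_i\|_2=1$ and $\|g_i\|_{H^s}\le CN^{s/d}$. Let $\Pi$ be the projection onto the span of the neurons. Then $\sum_i\|\Pi g_i\|^2\le N$, so some $i$ has $\mathbb E\|g_i-\Pi g_i\|^2\ge\frac12$.

Every choice of outer weights therefore has worst-case mean squared error at least $cN^{-2s/d}$. If $N^{\gamma^R}<2$, this is the required lower bound. Least squares attains this order, because it does at least as well as the corrective rule above with $R$ large.

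Finally, $N^{(2s/d)\gamma^R}$ is bounded exactly when $\gamma^R\log N=O(1)$, which is the stated condition on $R$. ∎

### D.3 Proof of Theorem 5

Constants here may depend on $R$ and on $k_1,\dots,k_R$.

**1.** Condition (2) says that $2s_{k_{t+1}}<\beta_{k_t}$. By Lemma 8, the neurons of group $t<R$ with $|T|\le2$ are then uniformly bounded in $H^{s_{k_{t+1}}}(B)$.

Apply Lemma 7 to the least-norm extension of the current error $f_{t-1}$, and use the weights $c(\theta_{t,j})/N_t$. The new error $f_t$ has conditional mean zero. Computing its variance gives
$$\mathbb E\|f_t\|^2_{H^{s_{k_{t+1}}}(B)}\le\frac C{N_t}\,\mathbb E\|f_{t-1}\|^2_{H^{s_{k_t}}(B)}.$$
For the last group, compute the variance at a point $x$ instead. This is valid because $s_{k_R}>d/2$, so the representation in Lemma 7 holds pointwise, and the neurons used are uniformly bounded. Multiplying the $R$ estimates proves item 1.

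**2.** Let $W_t=W_t^+$, so that $m_t\le CN$. Write $w_t=W_t(1)$ and $\ell_t=\ell_{k_t}(W_{t+1})$. By (3) and (7),
$$w_t=w_{t+1}+m_t/\ell_t\le CNw_{t+1}.\tag{9}$$
Thus $w_t\le CN^{R-t+1}$. Theorem 6 and Lemma 9 give $\mathcal E(f)\ge c_fN^{-R}$.

Suppose (2) fails at $t$, so that $\beta_{k_t}\le q:=d+\beta_{k_{t+1}}$. For $1\le\xi\le N^{1/q}$,
$$W_{t+1}(\xi)\le w_{t+2}+w_{t+1}\xi^{-q}\le CN^{R-t}\xi^{-q}.$$
It follows that
$$\ell_t\ge cN^{-(R-t)}\int_1^{N^{1/q}}\xi^{\,q-\beta_{k_t}-1}\,d\xi\ge cN^{-(R-t)}\log N .$$
Hence $w_t\le CN^{R-t+1}/\log N$, and (9) gives $w_1\le CN^R/\log N$. This proves the second bound.

**3.** Define $L_{R+1}=1$ and $L_t^d=N^{1-\gamma_{k_t}\cdots\gamma_{k_R}}$. Then
$$L_t\ge L_{t+1},\qquad L_t^{d+\beta_{k_t}}=NL_{t+1}^{\beta_{k_t}}.$$
We claim that $W_t(L_t)\le C$ for all $t$. This is clear for $t=R+1$. If it holds for $t+1$, then integrating over $\xi\ge L_{t+1}$ gives $\ell_t\ge cL_{t+1}^{-\beta_{k_t}}$. So $m_t/\ell_t\le CL_t^{d+\beta_{k_t}}$, and (3) gives the claim for $t$.

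Thus $\Delta_s(W_1)\ge cL_1^{-2s}$. Theorem 6 and Lemma 9 complete the proof. ∎
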